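# THE SINGULAR ROOTS THAT ADMIT A FIXED FORCING TERM IN INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

Kelley and Xue proved that inexact Newton iterates converge to a simple fold under a small fixed bound on the relative residual. We find the limits of this theorem among singular roots in Banach space whose reduced equation has a leading term, of degree $m$, that vanishes only at the origin. Every step that passes the residual test is allowed. A positive bound exists if and only if the map vanishes to order $m$ along the null space and the leading term has no nonzero critical point. For even $m$ this excludes all null spaces of dimension three or more. If the derivative at the root is not zero, the bound cannot exceed a sharp constant less than $.279$, which is $3-2\sqrt2$ for $m=2$. At a simple fold we determine the threshold exactly.

KEY WORDS: inexact Newton method, singular nonlinear equation, forcing term, simple fold, lower bound

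## 1 INTRODUCTION

In this paper we determine, within a large class of singular roots, those at which the usual termination criterion for the inner iteration, with a fixed tolerance, guarantees local convergence of an inexact Newton method. We also find how large that tolerance can be.

Let $F$ map a real Banach space $E$ into itself, let $F(x^*)=0$, and write $\tilde x=x-x^*$. A step $s$ is *$\eta$-admissible* at $x$ if

$$\|F'(x)s+F(x)\|\le\eta\|F(x)\|. \tag{1}$$

A finite or infinite sequence $x_{n+1}=x_n+s_n$ is *admissible* for the forcing terms $\{\eta_n\}$ if each $s_n$ is $\eta_n$-admissible at $x_n$. It is *$\eta$-admissible* if $\eta_n\equiv\eta$. A sequence stops if it reaches $x^*$.

We suppose that $F'(x^*)$ has a null space $N$ of dimension $d$, $1\le d<\infty$, and a closed range $X$ with $E=N\oplus X$. The associated projections are $P_N$ and $P_X$. The implicit function theorem gives a map $h$ from a neighborhood of $0$ in $N$ into $X$, with $h(0)=0$ and $h'(0)=0$, such that

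$$g(\phi)=F(x^*+\phi+h(\phi))\in N.$$

This is the Lyapunov–Schmidt reduction of $F$.

**Assumption 1.1.** *For some $m\ge2$, $F$ is $m$ times Lipschitz continuously differentiable near $x^*$ and $g(\phi)=Q(\phi)+O(\|\phi\|^{m+1})$. Here $Q$ is a homogeneous polynomial map of degree $m$, and $Q(\phi)\ne0$ for all $\phi\neq0$.*

For smooth $F$ and $d=1$ the assumption covers every root of finite multiplicity. For $m=2$ we have $Q(\phi)=\frac12P_NF''(x^*)(\phi,\phi)$, and for each $d$ the assumption holds for generic $F''(x^*)$. The case $m=2$, $d=1$ is the simple fold.

If $F'(x^*)$ is nonsingular, any fixed $\eta<1$ gives local convergence [3]. For folds, Kelley and Xue [9, Theorem 2.4] proved the following.

**Theorem 1.1.** *Let Assumption 1.1 hold with $m=2$ and $d=1$. There are $\delta,\theta,\eta,M>0$ with this property. Suppose that $\eta_n\le\eta$ for all $n$ and*

$$0<\|\tilde x_0\|<\delta,\qquad \|P_X\tilde x_0\|\le\theta\|P_N\tilde x_0\|,\qquad \eta_0\|P_X\tilde x_0\|\le M\|P_N\tilde x_0\|\,\|\tilde x_0\|.$$

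*Then every admissible sequence converges q-linearly to $x^*$, with q-factor $1/2$ if $\eta_n\to0$.*

The value of $\eta$ is not estimated in [9]. It is remarked there, without a precise statement, that the methods carry over to the higher order singularities and larger null spaces of [8].

The exact Newton iteration is indeed well understood at such roots. Reddien [10] required a nondegeneracy condition in every null direction, and later work [2], [4], [5] showed that one good direction suffices. For $m=2$ and inexact steps, the strongest result we know is that of Izmailov, Kurennoy, and Solodov [7], which is also the basis of [1]. It needs only one direction in which $Q'$ is nonsingular, and it does not need $Q$ to be nonzero elsewhere. However, it requires the $N$-component of the linear residual to be $O(\|\tilde x\|\|P_X\tilde x\|+\|\tilde x\|^3)$. Enforcing this through (1) leads to $\eta_n=O(\|\tilde x_n\|)$.

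To show that a forcing term is too large, we test it against a very weak requirement.

**Definition 1.1.** *The threshold $\eta^*$ is the supremum of those $\eta\in(0,1)$ for which every ball about $x^*$ contains a point $x_0\ne x^*$ from which no $\eta$-admissible sequence leaves the ball. If there is no such $\eta$, then $\eta^*=0$.*

Thus if $\eta^*<\eta<1$, there is a ball that can be left from *every* one of its points other than $x^*$. No restriction of the initial iterate can then give a local convergence theorem. Our positive results give q-linear convergence from sets of the form

$$V(K,\delta)=\{x \mid 0<\|P_N\tilde x\|\le\delta,\ \|P_X\tilde x\|\le K\|P_N\tilde x\|^m\}.$$

Two conditions on the root will be decisive:

- **(C1)** $F(x^*+\phi)=O(\|\phi\|^m)$ for $\phi\in N$.
- **(C2)** $Q'(\phi):N\to N$ is nonsingular for every $\phi\ne0$.

Condition (C1) is automatic if $m=2$, and (C2) is automatic if $d=1$. The simple fold satisfies both for free.

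Under Assumption 1.1 we prove in § 2 that $\eta^*>0$ if and only if (C1) and (C2) hold. So a fixed forcing term brings back the need for nondegeneracy in every direction, and Theorem 1.1 has no analog at a generic root with $d\ge3$. We then find the largest possible value of $\eta^*$ for each $m$ when $F'(x^*)\neq0$, and its exact value at such folds. Finally, when (C1) holds and (C2) fails, we show that forcing terms with a small sum give convergence near noncritical directions, while $\eta_n=\eta/(n+1)$ does not guarantee it.

The negative results concern the criterion (1), and a particular linear solver may do better. In § 3 we give examples, including one in which Newton-GMRES itself loses q-linear convergence.

## 2 CONVERGENCE AND DIVERGENCE RESULTS

### 2.1 The Structural Lemmas

Assumption 1.1 holds throughout § 2. Let $\lambda=1-1/m$, and let $A$ be the restriction of $F'(x^*)$ to $X$, which is an isomorphism of $X$. The letter $C$ denotes constants that depend only on $F$.

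For a point $x$ near $x^*$ and a step $s$ we use the coordinates

$$\phi=P_N\tilde x,\quad v=P_X\tilde x-h(\phi),\qquad a=P_Ns,\quad b=P_Xs-h'(\phi)a.$$

Every pair $(a,b)\in N\times X$ determines a step. We set $\rho=\|\tilde x\|$, which is comparable to $\|\phi\|+\|v\|$. For small $a$ the point $x_+=x+s$ has coordinates

$$\phi_+=\phi+a,\qquad v_+=v+b-R(\phi,a),\qquad R(\phi,a)=h(\phi+a)-h(\phi)-h'(\phi)a. \tag{2}$$

We compare the residual $\xi=F'(x)s+F(x)$ with

$$z=Q(\phi)+Q'(\phi)a+A(v+b)=Q'(\phi)(a+\phi/m)+A(v+b). \tag{3}$$

The second form follows from Euler's identity $Q'(\phi)\phi=mQ(\phi)$.

**Lemma 2.1.** *For $\rho$ sufficiently small and all $s$,*

$$C^{-1}(\|\phi\|^m+\|v\|)\le\|F(x)\|\le C(\|\phi\|^m+\|v\|), \tag{4}$$

$$\|F(x)-Q(\phi)-Av\|\le C\rho\|F(x)\|, \tag{5}$$

$$\|F'(x)s-Q'(\phi)a-Ab\|\le C(\|F(x)\|\|a\|+\rho\|b\|). \tag{6}$$

*Consequently*

$$\|\xi-z\|\le C\big((\rho+\|a\|)\|F(x)\|+\rho\|b\|\big). \tag{7}$$

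*Proof.* The maps $h$, $g$, and $G(\phi,v)=F(x^*+\phi+h(\phi)+v)$ are as smooth as $F$. We have $G(\phi,0)=g(\phi)$, $G_v(0,0)=A$, and $F'(x)s=G_\phi a+G_vb$. Since $G'$ is Lipschitz continuous,

$$G_v=A+O(\rho),\qquad G_\phi=g'(\phi)+O(\|v\|)=Q'(\phi)+O(\|\phi\|^m+\|v\|),$$

$$G=g(\phi)+Av+O(\rho\|v\|)=Q(\phi)+Av+O\big(\rho(\|\phi\|^m+\|v\|)\big).$$

Now $Q(\phi)\in N$, $Av\in X$, and $Q$ does not vanish on the unit sphere of $N$. Hence $\|Q(\phi)+Av\|$ is comparable to $\|\phi\|^m+\|v\|$. This proves (4), and the other estimates follow. □

The point $x^*+\phi$ has coordinates $(\phi,-h(\phi))$. So by (4), (C1) is equivalent to $h(\phi)=O(\|\phi\|^m)$. In that case also $h'(\phi)=O(\|\phi\|^{m-1})$.

The next lemma gives three kinds of admissible step. It never uses the inverse of $F'(x)$, and so it is valid in a full punctured ball.

**Lemma 2.2.** *There is $c\in(0,1/4]$, depending only on $F$, such that the following hold whenever $0<\eta<1$ and $0<\rho\le c\eta$.*

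1. *If $p\in N$ and $\|p\|\le c\eta\|\phi\|$, the step $a=-\phi/m+p$, $b=-v$ is $\eta$-admissible. If $\phi\ne0$, it gives $\phi_+=\lambda\phi+p\neq0$ and $\|\tilde x_+\|\le2\|\phi_+\|$.*
2. *If $Q'(\phi)$ is singular, in particular if $\phi=0$, some $\eta$-admissible step gives $\|\tilde x_+\|>c\eta$.*
3. *If $\|\phi\|^m\le c\eta\|v\|$, some $\eta$-admissible step gives $\phi_+=0$ and $x_+\ne x^*$.*

*Proof.* Every step that we use satisfies $\|b\|\le2\|v\|$ and $\|a\|\le2\|\phi\|+\tau$, where $\tau=0$ except in part 2. By (4) and (7) there is $C_1\ge1$ such that for these steps

$$\|\xi\|\le\|z\|+C_1(\rho+\tau)\|F(x)\|.$$

In part 2 we take $\tau=\eta/(4C_1)$. If $c\le1/(4C_1)$, admissibility therefore follows from $\|z\|\le\eta\|F(x)\|/2$.

In part 1, $z=Q'(\phi)p$. Hence $\|z\|\le Cc\eta\|F(x)\|$, which suffices for small $c$. Moreover $\|\phi_+\|\ge\|\phi\|/4$ and $P_X\tilde x_+=h(\phi)+h'(\phi)a=O(\|\phi\|^2)$. This gives the bound on $\|\tilde x_+\|$.

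In part 2, let $\psi\in N$ be a unit null vector of $Q'(\phi)$, and take $a=-\phi/m+\tau\psi$, $b=-v$. Then $z=0$ and

$$\|P_N\|\,\|\tilde x_+\|\ge\|\lambda\phi+\tau\psi\|\ge\tau-\|P_N\|c\eta.$$

The right side exceeds $\|P_N\|c\eta$ for small $c$.

In part 3, $v\ne0$. Take $a=-\phi$ and $b=-v+y$, where $y\in X$ and $\|y\|\le c\eta\|v\|$. Then $z=(1-m)Q(\phi)+Ay$, so $\|z\|\le Cc\eta\|F(x)\|$. At most one choice of $y$ gives $x_+=x^*$. □

We fix this $c$ from now on, and set $C_0=2\|P_N\|$. Repeated use of part 1 moves the direction of the error along any prescribed path.

**Lemma 2.3.** *Let $\gamma$ map $[0,\Lambda]$ into the unit sphere of $N$ with Lipschitz constant one. Let $\phi_0\neq0$ and $\phi_0/\|\phi_0\|=\gamma(0)$. Suppose that $\eta_n<1$ and $C_0\lambda^n\|\tilde x_0\|\le c\eta_n$ for all $n$, and set $\sigma_n=\min(\Lambda,c\sum_{k<n}\eta_k)$. Then there is an admissible sequence with*

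$$\phi_n=\lambda^n\|\phi_0\|\gamma(\sigma_n),\qquad v_{n+1}=-R(\phi_n,\phi_{n+1}-\phi_n),\qquad \|\tilde x_n\|\le C_0\lambda^n\|\tilde x_0\|.$$

*Proof.* The vector $p=\phi_{n+1}-\lambda\phi_n$ has norm at most $\lambda\|\phi_n\|(\sigma_{n+1}-\sigma_n)\le c\eta_n\|\phi_n\|$. Apply part 1 of Lemma 2.2 and (2) inductively. □

If $d\ge2$, any finite list of unit vectors in $N$ lies on such a path, and the path may start at any unit vector.

The last lemma is a version of the standard estimates for Newton's method near a noncritical direction (cf. [2], [9], [10]).

**Lemma 2.4.** *Assume (C1). Let $\Gamma$ be a compact set of unit vectors in $N$ at which $Q'$ is nonsingular, and let $K>0$. There is $C_K$ such that the following holds for small $\delta$. If $x\in V(K,\delta)$ and $\phi/\|\phi\|\in\Gamma$, then $F'(x)$ is nonsingular, and every step with $\|\xi\|\le\|F(x)\|$ satisfies*

$$\|a\|\le C_K\|\phi\|,\qquad\|b\|\le C_K\|\phi\|^m,\qquad\|\xi-z\|\le C_K\|\phi\|^{m+1}. \tag{8}$$

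*Suppose in addition that $K\ge K_0$, where $K_0$ depends only on $F$, and that $C_K(\eta+\delta)\le1/(2m)$. Then every $\eta$-admissible step gives $x_+\in V(K,\delta)$ and*

$$\|\phi_+-\lambda\phi\|\le C_K(\eta+\|\phi\|)\|\phi\|\le\|\phi\|/(2m). \tag{9}$$

*Proof.* On $V(K,\delta)$ we have $\rho=O(\|\phi\|)$ and $\|F(x)\|=O(\|\phi\|^m)$. Measure steps in the norm $\|\phi\|^{m-1}\|a\|+\|b\|$. The map $(a,b)\mapsto Q'(\phi)a+Ab$ is then an isomorphism onto $E$, and its inverse is bounded uniformly in $x$. By (6), $F'(x)$ differs from this map by $O(\|\phi\|)$ in operator norm. So $F'(x)$ has a uniformly bounded inverse. This gives the first two bounds in (8), and (7) gives the third.

Now let $\|\xi\|\le\eta\|F(x)\|$. Project (3) onto $N$ and $X$ and use (8). After enlarging $C_K$ we obtain

$$\|a+\phi/m\|\le C_K(\eta+\|\phi\|)\|\phi\|,\qquad \|v+b\|\le C_K(\eta+\|\phi\|)\|\phi\|^m.$$

The first inequality is (9). It implies that $\|a\|\le\|\phi\|$ and $\|\phi\|/4\le\|\phi_+\|\le\|\phi\|$. By (C1) there is $C_h$, independent of $K$, such that

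$$\|P_X\tilde x_+\|=\|v+b+h(\phi)+h'(\phi)a\|\le(1+C_h)\|\phi\|^m.$$

So we may take $K_0=4^m(1+C_h)$. □

### 2.2 Fixed Forcing Terms

Given $\eta\in(0,1)$ and $\delta\le c\eta$, let $S$ be the set of $x\neq x^*$ with $\|\tilde x\|\le\delta$ from which no $\eta$-admissible sequence leaves the ball $\|\tilde x\|\le\delta$. If $S$ is empty for some $\delta$, then $\eta^*\le\eta$.

An $\eta$-admissible step from a point of $S$ ends in $S\cup\{x^*\}$. Hence parts 2 and 3 of Lemma 2.2 show that

$$\phi\ne0\quad\text{and}\quad\|v\|<\|\phi\|^m/(c\eta)\qquad\text{for all }x\in S. \tag{10}$$

**Theorem 2.5.** *Let Assumption 1.1 hold. Then $\eta^*>0$ if and only if (C1) and (C2) both hold.*

*If they hold, then for every $K>0$ there are $\eta,\delta>0$ such that every $\eta$-admissible sequence from $V(K,\delta)$ converges q-linearly to $x^*$, and $F'(x_n)$ is nonsingular for all $n$.*

*Proof.* Assume (C1) and (C2). We may enlarge $K$ so that $K\ge K_0$. Apply Lemma 2.4 with $\Gamma$ the whole unit sphere of $N$. For a fixed small $\eta$ and all small $\delta$, the iterates remain in $V(K,\delta)$ and

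$$\|\phi_{n+1}\|\le(1-1/(2m))\|\phi_n\|.$$

Since $\|\tilde x_n\|=\|\phi_n\|(1+O(\|\phi_n\|))$, the convergence is q-linear. Since $\delta$ can be arbitrarily small, $\eta^*\ge\eta$.

Next suppose that (C2) fails, so that $d\ge2$. Let $\eta\in(0,1)$ and $\delta=c\eta/C_0$, and suppose that $x_0\in S$. Then $\phi_0\ne0$ by (10). Choose a path from $\phi_0/\|\phi_0\|$ to a unit vector at which $Q'$ is singular. The sequence of Lemma 2.3 reaches that direction after finitely many steps. By part 2 of Lemma 2.2 it can then leave the ball, a contradiction. So $S$ is empty for every $\eta$, and $\eta^*=0$.

Finally suppose that (C1) fails. The first nonzero term $H$ in the Taylor expansion of $h$ then has degree $j$ with $2\le j<m$. Fix $\eta\in(0,1)$. For a unit vector $e\in N$ define

$$\mu(e)=\max_{p\in N,\ \|p\|\le c\eta}\|H(\lambda e+p)-H(e)-H'(e)(p-e/m)\|.$$

The expression inside the norm is a polynomial in $p$ whose part of degree $j$ is $H(p)$. It cannot vanish on a ball, so $\mu(e)>0$. By continuity and compactness, $\mu(e)\ge\mu_0>0$ for all $e$.

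Let $x\in S$ and $e=\phi/\|\phi\|$. Take the step of Lemma 2.2, part 1, with $p$ equal to $\|\phi\|$ times a maximizer for $\mu(e)$. Then $x_+\in S$, $\|\phi_+\|\le2\|\phi\|$, and by (2)

$$\|v_+\|=\|R(\phi,a)\|\ge\mu_0\|\phi\|^j-C\|\phi\|^{j+1}.$$

Since $j<m$, this contradicts (10) at $x_+$ when $\delta$ is small. Again $\eta^*=0$. □

Condition (C2) is topologically restrictive. The covering argument below is the one Hopf [6] used for commutative division algebras.

**Corollary 2.6.** *Let Assumption 1.1 hold.*

1. *If $m$ is even and $d\ge3$, then $\eta^*=0$.*
2. *If $m=2$, then $\eta^*>0$ exactly when either $d=1$, or $d=2$ and the quadratic form $\det Q'(\phi)$ is definite.*
3. *If $d=1$ and $\psi$ spans $N$, then $\eta^*>0$ exactly when $F^{(j)}(x^*)(\psi,\dots,\psi)=0$ for $2\le j<m$.*

*Proof.* Suppose that (C2) holds, and give $N$ a Euclidean norm $|\cdot|$. The isomorphism $Q'(e)$ maps the line through $e$ onto the line through $Q(e)$. Hence $e\mapsto Q(e)/|Q(e)|$ is a local diffeomorphism of the unit sphere, and by compactness it is a covering. For $d\ge3$ the sphere is simply connected, so this map is injective. That is impossible for even $m$, because $Q(-e)=Q(e)$.

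This proves part 1. Parts 2 and 3 now follow directly from Theorem 2.5. □

### 2.3 The Size of the Threshold

Let $\beta_m$ be the unique solution in $(0,1)$ of

$$\beta=\Big(1-\frac{1+\beta}{m}\Big)^m.$$

Then $\beta_2=3-2\sqrt2\approx.1716$. For every $m$ we have $\beta_m<\exp(-1-\beta_m)$, and therefore $\beta_m<.279$.

**Theorem 2.7.** *Let Assumption 1.1 hold and let $F'(x^*)\ne0$. Then $\eta^*\le\beta_m$. Equality holds for $F(u,w)=(u^m,w)$ in the Euclidean plane.*

*Proof.* By Theorem 2.5 we may assume (C1). Let $\beta_m<\beta<\eta<1$ and $x\in S$. Consider the overshooting step

$$s=-(1+\beta)(\phi/m+P_X\tilde x)+y,\qquad y\in X,\quad\|y\|\le\|\phi\|^{m+1}.$$

By (C1) and Euler's identity, $h'(\phi)\phi=mh(\phi)+O(\|\phi\|^{m+1})$. Hence $b=-(1+\beta)v+O(\|\phi\|^{m+1})$ and

$$z=-\beta(Q(\phi)+Av)+O(\|\phi\|^{m+1}).$$

By (4), (5), and (7), $\|\xi\|\le(\beta+C\rho)\|F(x)\|$. So the step is $\eta$-admissible when $\delta$ is small. It gives

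$$\phi_+=\Big(1-\frac{1+\beta}m\Big)\phi\ne0,\qquad P_X\tilde x_+=-\beta P_X\tilde x+y.$$

Since $X\ne\{0\}$, we may choose $y$ in the first step so that $P_X\tilde x_1\ne0$. Take $y=0$ afterwards. The iterates stay in $S$, and each further step multiplies $\|P_X\tilde x_n\|/\|\phi_n\|^m$ by

$$\beta\Big(1-\frac{1+\beta}m\Big)^{-m}>1.$$

But this ratio is bounded on $S$, by (10) and (C1). So $S$ is empty and $\eta^*\le\beta_m$.

Now let $F(u,w)=(u^m,w)$ and $\eta=\beta_m$. Put

$$k(\alpha)=\Big(1-\frac{1+\alpha}m\Big)^m,\qquad M^2=\beta_m^{1/m-1},\qquad t^2=\beta_m^2(1+M^2)=\beta_m^2+\beta_m^{1+1/m}<1.$$

Suppose that $u\ne0$ and $|w|\le M|u|^m$. The residual of an admissible step is $u^m(-\alpha,\zeta)$ with $\alpha^2+\zeta^2\le t^2$, and

$$u_+=\Big(1-\frac{1+\alpha}m\Big)u,\qquad w_+=\zeta u^m.$$

The convex function $\alpha^2+M^2k(\alpha)^2$ has value $t^2$ and derivative zero at $\alpha=\beta_m$. Hence

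$$\zeta^2\le t^2-\alpha^2\le M^2k(\alpha)^2,$$

which says that $|w_+|\le M|u_+|^m$. Also $0<u_+/u\le1-(1-t)/m$. So the region is invariant and the iterates converge to $0$. Therefore $\eta^*\ge\beta_m$. □

At a simple fold we can compute $\eta^*$ in any norm. Let $\psi$ span $N$, let $q=\frac12F''(x^*)(\psi,\psi)$, and let $\ell$ be a linear functional of norm one with null space $X$. Choose the sign of $\ell$ and the length of $\psi$ so that $\ell(q)=1$. Define

$$\Phi(r)=\frac{4r+(1-\ell(r))^2q}{(1+\ell(r))^2},\qquad T(t)=\sup_{\|r\|\le t}\|\Phi(r)\|\quad(0<t<1),$$

$$\kappa=\frac1{\|q\|}=\frac{\operatorname{dist}(q,X)}{\|q\|}\in(0,1].$$

In Hilbert space, $\kappa$ is the sine of the angle between $q$ and $X$.

**Theorem 2.8.** *Let Assumption 1.1 hold with $m=2$ and $d=1$, and let $F'(x^*)\ne0$. Then*

$$\eta^*=\sup_{0<t<1}\frac t{T(t)}. \tag{11}$$

*For each $\eta<\eta^*$ there is an open set, containing $x^*+u\psi$ for all small $u\ne0$, from which every $\eta$-admissible sequence converges q-linearly to $x^*$. With $c_*=(5\sqrt5-11)/2\approx.0902$,*

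$$\frac{c_*\kappa}{1+\kappa}\le\eta^*\le\frac{c_*\kappa}{1-\kappa}, \tag{12}$$

*where the upper bound is asserted for $\kappa<1$.*

*Proof.* Write $\phi=u\psi$, and set $\omega(x)=\|F(x)\|/u^2$ for $u\ne0$. Fix $L>0$ and $t<1$. By (4), the points near $x^*$ with $\omega(x)\le L$ lie in a set $V(K,\delta)$, so Lemma 2.4 applies to them.

At such a point consider a step with residual $\xi=u^2r$, where $\|r\|\le t$ and $\|\xi\|\le\|F(x)\|$. If $a=\alpha\psi$, then $\ell(z)=u^2+2u\alpha$. So (8) gives

$$\alpha=\tfrac12u(\ell(r)-1)+O(u^2),\qquad s=\alpha\psi+O(u^2).$$

By Taylor's theorem, $F(x_+)=\xi+\alpha^2q+O(|u|^3)$. Hence, uniformly in $r$,

$$\frac{u_+}u=\frac{1+\ell(r)}2+O(|u|),\qquad \omega(x_+)=\|\Phi(r)\|+O(|u|). \tag{13}$$

Let $\hat\eta$ be the right side of (11). Suppose that $\eta<t/T(t)$ for some $t$, and take $L=t/\eta$. Then $L>T(t)\ge\|q\|$. If $\omega(x)\le L$, every $\eta$-admissible step has $\|r\|\le t$. By (13), for $x$ near $x^*$ we get $\omega(x_+)<L$, and the error is reduced by a factor at most $(1+t)/2+O(|u|)$. Since $\omega(x^*+u\psi)\to\|q\|$ as $u\to0$, this proves the convergence statement and $\eta^*\ge\hat\eta$.

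For the converse we first show that $T(t)\to\infty$ as $t\to1$. Let $\epsilon=1-t$ be small. Choose $r_0$ with $\|r_0\|\le1-2\epsilon$ and $\ell(r_0)=-1+3\epsilon$, and choose a unit vector $y\in X$. Then

$$\Phi(r_0+\epsilon y)-\Phi(r_0-\epsilon y)=\frac{8y}{9\epsilon},$$

so $T(t)\ge4/(9\epsilon)$.

Now let $\hat\eta<\eta<1$. By (4) and (10), $0<\omega_0\le\omega\le L$ on $S$, with constants independent of $\delta$. Choose $t_1<1$ with $T(t_1)>L+1$, and set

$$\Delta=\min\big(1,(\eta/\hat\eta-1)\omega_0\big).$$

For $x\in S$ let $\tau=\min(\eta\omega(x),t_1)$. Every $r$ with $\|r\|\le\tau$ arises from an $\eta$-admissible step, because $F'(x)$ is nonsingular. By (13), if $\delta$ is small, one of these steps gives $x_+\in S$ with

$$\omega(x_+)\ge T(\tau)-\Delta/2.$$

The case $\tau=t_1$ would give $\omega(x_+)>L$, which is impossible. So $\tau=\eta\omega(x)$, and $T(\tau)\ge\tau/\hat\eta\ge\omega(x)+\Delta$. Thus $\omega$ can be increased by $\Delta/2$ at every step, although it is bounded on $S$. So $S$ is empty, and (11) follows.

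To prove (12), apply the triangle inequality to the numerator of $\Phi$ and use $4t\le(1+t)^2$. For the lower estimate of $T$, let $\ell(r)$ approach $-t$. This gives

$$\Big(\frac1\kappa-1\Big)\frac{(1+t)^2}{(1-t)^2}\le T(t)\le\Big(\frac1\kappa+1\Big)\frac{(1+t)^2}{(1-t)^2}.$$

The maximum of $t(1-t)^2/(1+t)^2$ on $(0,1)$ is $c_*$, attained at $t=\sqrt5-2$. □

### 2.4 Variable Forcing Terms and Acceleration

When (C2) fails, the condition $\eta_n\to0$ of Theorem 1.1 is not enough. Under (C1), and among sequences that decay no faster than $\lambda^n$, the dividing line is summability.

**Theorem 2.9.** *Let Assumption 1.1 hold.*

1. *Assume (C1). Let $K>0$, and let $e\in N$ be a unit vector with $Q'(e)$ nonsingular. There is $\epsilon>0$ such that if*
$$x_0\in V(K,\epsilon),\qquad \big\|\phi_0/\|\phi_0\|-e\big\|\le\epsilon,\qquad\sum\eta_n\le\epsilon,$$
*then every admissible sequence converges to $x^*$ with q-factor $1-1/m$, and every $F'(x_n)$ is nonsingular.*
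2. *Suppose that (C2) fails. Let $\eta_n\in(0,1)$ satisfy $\sum\eta_n=\infty$ and $\inf\lambda^{-n}\eta_n>0$. From every $x_0\ne x^*$ sufficiently near $x^*$ there is an admissible sequence such that, for some $n$,*
$$\|\tilde x_n\|\le C_0\lambda^n\|\tilde x_0\|\quad\text{and}\quad\|\tilde x_{n+1}\|>c\eta_n.$$
3. *In the setting of part 2, suppose also that (C1) holds, that $\det Q'$ takes both signs, and that $\phi_0\ne0$. Then some admissible sequence reaches a point other than $x^*$ at which $F'$ is singular.*

In part 2, a single step multiplies the error by a factor that tends to infinity as $x_0\to x^*$.

*Proof.* For part 1, enlarge $K$ so that $K\ge K_0$. Let $\Gamma$ be a closed neighborhood of $e$ in the unit sphere on which $Q'$ is nonsingular. While the direction $\phi_n/\|\phi_n\|$ remains in $\Gamma$, Lemma 2.4 applies. By (9), $\|\phi_n\|\le(1-1/(2m))^n\epsilon$, and step $n$ changes the direction by at most $4C_K(\eta_n+\|\phi_n\|)$. The total change is at most $4C_K(1+2m)\epsilon$, so for small $\epsilon$ the direction never leaves $\Gamma$. Since $\eta_n\to0$ and $\|\tilde x_n\|/\|\phi_n\|\to1$, (9) gives the q-factor.

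For part 2, take $x_0$ so near $x^*$ that $C_0\lambda^n\|\tilde x_0\|\le c\eta_n$ for all $n$. If $\phi_0=0$, use part 2 of Lemma 2.2 at once. Otherwise apply Lemma 2.3 to a path that ends at a direction where $Q'$ is singular. The end is reached because $\sum\eta_n=\infty$. Then use part 2 of Lemma 2.2.

For part 3, take a path $\gamma$ on $[0,\Lambda]$ that starts at $\phi_0/\|\phi_0\|$ and along which $\det Q'$ takes both signs. For each $\sigma\in[0,\Lambda]$, apply Lemma 2.3 to the restriction of $\gamma$ to $[0,\sigma]$. For large $n$ this gives points $x_n(\sigma)$, continuous in $\sigma$, with

$$\phi_n=\lambda^n\|\phi_0\|\gamma(\sigma),\qquad v_n=O(\|\phi_n\|^m).$$

The second relation uses (C1). By (6), $F'(x_n(\sigma))$, regarded as a map from $(a,b)$ to $N\oplus X$, has the block form

$$\begin{pmatrix}Q'(\phi_n)+O(\|\phi_n\|^m)&O(\|\phi_n\|)\\ O(\|\phi_n\|^m)&A+O(\|\phi_n\|)\end{pmatrix}.$$

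Its Schur complement on $N$, divided by $\|\phi_n\|^{m-1}$, converges to $Q'(\gamma(\sigma))$ as $n\to\infty$. For large $n$ the determinant of the Schur complement therefore takes both signs as $\sigma$ varies. It vanishes at some $\sigma$, and there $F'(x_n(\sigma))$ is singular. □

The acceleration method of [9], like that of [8], alternates a full step with a relaxed one:

$$y=x+s^x,\qquad x_+=y+ts^y. \tag{14}$$

There $m=2$, and $t$ is close to but different from $2$. When (C2) fails, no such choice of $t$ rescues a fixed forcing term.

**Corollary 2.10.** *Let Assumption 1.1 hold, let (C2) fail, and let $\eta\in(0,1)$. In (14), let $t\ne m$ be chosen in each sweep by an arbitrary rule. From every $x_0$ with $0<\|\tilde x_0\|\le c\eta$, the $\eta$-admissible steps $s^x$ and $s^y$ can be chosen so that some iterate leaves the ball of radius $c\eta$ about $x^*$.*

*Proof.* Lemma 2.2 applies as long as the iterates remain in the ball. If $\phi_0=0$, use part 2 at once. Otherwise take a path $\gamma$ from $\phi_0/\|\phi_0\|$ to a direction where $Q'$ is singular.

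Choose each $s^y$ by part 1 with $p=0$. Then the relaxed step multiplies $\phi$ by $1-t/m\ne0$, and so preserves its direction up to sign. Choose each $s^x$ as in Lemma 2.3, advancing the parameter of the direction $\pm\gamma$ by $c\eta$ until the end of the path is reached. The set on which $Q'$ is singular is symmetric about $0$. So after finitely many sweeps, part 2 applies to a full step. □

## 3 EXAMPLES

All norms on $R^k$ in this section are Euclidean.

**Null spaces of higher dimension.** For $F(u,w)=(u^2,w^2)$, the exact Newton iteration converges whenever $u_0w_0\neq0$. Since $\det Q'=4uw$, we have $\eta^*=0$. By Theorem 2.9, even $\eta_n=\eta/(n+1)$ allows a singular Jacobian to be reached, however small $\eta>0$ is.

The complex square $F(u,w)=(u^2-w^2,2uw)$ has $\eta^*>0$. So does $F(x)=\|x\|^2x$ on $R^d$ for every $d$. Hence the parity condition in Corollary 2.6 is needed.

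**Folds.** For $F(u,w)=(u^2,w+\nu u^2)$ we have $\kappa=(1+\nu^2)^{-1/2}$. The threshold is $3-2\sqrt2$ at $\nu=0$, and it is asymptotic to $c_*/|\nu|$ as $|\nu|\to\infty$. Thus no positive forcing term serves all folds.

One of the computations for the Chandrasekhar H-equation in [9] uses the unaccelerated iteration with $\eta_n\equiv.25$. This exceeds $3-2\sqrt2$. The convergence observed there cannot be deduced from (1) alone, and must depend on the particular steps produced by GMRES.

**Newton-GMRES at a cusp.** Let $F(u,w)=(u^3,f)$ with $f=w+u^2$. Here $m=3$, $d=1$, and (C1) fails. Fix any $\eta\in(0,1)$. Start from $(u_0,0)$ with $u_0>0$ small, and solve for each step by GMRES [11] from the zero vector. We have $F'F=(3u^5,f+2u^4)$.

Suppose first that $f=u^2$ or $f=u^2/4$. The first GMRES iterate is $s=-\tau F$ with $\tau=1+O(u^2)$. Its residual has first component $O(u^3)$ and is orthogonal to $F'F$, so its second component is $O(u^6)$. The relative residual is $O(u)$, and the step is accepted. It gives

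$$u_+=u(1+O(u^2)),\qquad f_+=O(u^6).$$

Suppose next that $f=O(u^6)$. The cosine of the angle between $F$ and $F'F$ is $O(u)$, so the first GMRES iterate is rejected. The second is the exact Newton step, which gives $u_+=2u/3$ and $f_+=u_+^2/4$.

The two cases alternate. The iterates converge, but the ratios of successive errors tend alternately to $1$ and $2/3$. So the convergence is not q-linear for any fixed $\eta$.

**The role of Assumption 1.1.** The requirement that $Q$ vanish only at $0$ cannot be dropped from Theorem 2.5 or Corollary 2.6. On $R\times R^{d-1}$ with $d\ge2$, let

$$F(u,w)=(u^3+\|w\|^2,\ uw).$$

The root $0$ is isolated, and $Q=(\|w\|^2,uw)$ vanishes on the $u$ axis, where $Q'$ is singular. Write $w=u^2\omega$ with $\|\omega\|\le1$, and write $s=(u\alpha,u^2\zeta)$. For small $u\neq0$ we have $\|F\|\le2|u|^3$, and the linear residual is

$$u^3\big(1+3\alpha+u\|\omega\|^2+2u\,\omega\cdot\zeta,\ \ (1+\alpha)\omega+\zeta\big).$$

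So every $\eta$-admissible step satisfies

$$\alpha=-\tfrac13+O(\eta+|u|),\qquad\omega_+=\frac{\omega+\zeta}{(1+\alpha)^2}=\tfrac34\omega+O(\eta+|u|).$$

For small $\eta$ and $u$ the region $\|\omega\|\le1$ is invariant and $u$ contracts. Hence $\eta^*>0$ for every $d$. We have not classified the roots whose leading term has nonzero zeros.
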